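# AN IMPLICIT ITERATION THAT FOLLOWS MAXIMAL MONOTONE FLOWS IN HILBERT SPACES WITH FIRST-ORDER ACCURACY FOR ALL TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a maximal monotone operator in a real Hilbert space and let $x\in\operatorname{dom}A$. We construct an iteration of implicit midpoint type, with constant time step $h$, universal coefficients and one resolvent evaluation per step, that stays within $Ch\operatorname{dist}(0,Ax)$ of the solution of $u'+Au\ni0$, $u(0)=x$, on the whole half-line. Consequently, $N$ resolvent evaluations determine $u(t)$ with error $O(1/N)$, in place of the Crandall–Liggett bound $O(1/\sqrt N)$. No deterministic method based on resolvent evaluations has a better worst-case order. Each step uses all earlier evaluations, and the constant $C$ is absolute but very large.

2020 *Mathematics Subject Classification.* 47H05, 47H20, 47J25, 65J08.

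*Key words and phrases.* Maximal monotone operator, implicit midpoint rule, nonlinear semigroup, optimal complexity, Hilbert space.

## 1. Introduction

Let $H$ be a real Hilbert space. A set-valued operator $A$ in $H$ is monotone if $\langle k-k',y-y'\rangle\ge0$ whenever $k\in Ay$ and $k'\in Ay'$. It is maximal monotone if, in addition, its resolvents $J_\lambda=(I+\lambda A)^{-1}$, $\lambda>0$, are defined everywhere. We write $|Ax|=\operatorname{dist}(0,Ax)$. One example is $I-T$ for a nonexpansive mapping $T:H\to H$. Another is the sum of a monotone Lipschitz mapping and the normal cone $N_Q$ of a nonempty closed convex set $Q$, whose zeros solve a variational inequality. The evolution problem

$$u'(t)+Au(t)\ni0,\qquad u(0)=x, \tag{1.1}$$

defines a semigroup $S(t)x=u(t)$.

The implicit midpoint rule for (1.1) with step $2\lambda$ is

$$x_{n+1}=2J_\lambda x_n-x_n. \tag{1.2}$$

Alghamdi et al. [1] adapted this rule to fixed point problems, and Xu et al. [20] added a viscosity term. Ceng [6] studied the composite scheme

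$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nT^n\big(t_nx_n+(1-t_n)W_nGx_{n+1}\big).$$

Here $f$ is a contraction, $T$ is asymptotically nonexpansive, and the nonexpansive mappings $W_n$ and $G$ encode a common fixed point problem and a system of variational inequalities. These works run a method designed for differential equations for infinitely many steps and identify its limit. We ask whether an iteration with one implicit step at a time can follow the trajectory itself for infinitely many steps.

The classical estimate, due to Crandall and Liggett [7] and in this form to Kobayashi [15], is

$$\|J_h^nx-S(nh)x\|\le\sqrt n\,h\,|Ax|. \tag{1.3}$$

It gives the error $t|Ax|/\sqrt N$ at time $t$ after $N$ evaluations. For subdifferentials the order improves to one; see Rulla [19] and Nochetto et al. [17]. Hansen and Ostermann [11] and Emmrich and Thalhammer [9] proved that classes of Runge–Kutta methods converge for nonlinear monotone problems without extra regularity of the solution. We know of no published estimate for arbitrary maximal monotone operators with an order above $1/2$.

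For linear operators more is known, following Brenner and Thomée [2]. In a Hilbert space, an A-stable rational method of order $q$ has error $O(N^{-q/(q+1)})$ on $\operatorname{dom}A$; see Gomilko and Tomilov [10]. Egert and Rozendaal [8] obtained $O(t|Ax|/N)$ from Padé approximants of growing degree when $A$ has a bounded $H^\infty$-calculus. These proofs rely on a functional calculus. For a fixed number of evaluations per unit time, the first bound grows with $t$, and the second requires a different approximant for each $t$.

In this paper, we construct one iteration, with constant time step $h$ and one resolvent evaluation per step, such that

$$\sup_{n\ge0}\|x_n-S(nh)x\|\le Ch\,|Ax| \tag{1.4}$$

for every maximal monotone $A$ and every $x\in\operatorname{dom}A$. Thus the factor $\sqrt n$ in (1.3) is replaced by an absolute constant. Together with an elementary lower bound, this shows that the optimal worst-case error of deterministic methods using $N$ resolvent evaluations has exact order $Lt/N$ on the class $|Ax|\le L$. Our proof also covers Lipschitz trajectories of time-dependent operators under a bounded variation condition. Throughout, we count only resolvent evaluations, and we make no claim of practical efficiency.

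The idea is as follows. On the test equation $u'=zu$, the rule (1.2) with $\lambda=1$ multiplies by $w(z)=(1+z)/(1-z)$. Errors accumulate because $\log w$ is not linear. Blaschke factors with suitably distributed complex zeros cancel all its nonlinear terms, up to a remainder bounded in time. Resolvent steps with a real parameter do not produce these factors directly. However, a mixture of their products, weighted by Cauchy determinants, can be advanced with a bounded number of such steps. Averaging the exact trajectory against positive kernels then transfers this linear construction to nonlinear operators.

Several ingredients come from elsewhere. The matrix factors in (2.8) are Potapov's [18], and similar products occur in quantum signal processing [16]. The sums of Cauchy determinants are the multisoliton expansions of Kay and Moses [13] and Hirota [12]. The energy identity (3.6) is that of algebraic stability [5]. The averaging argument is a form of the transportation formula of Burachik et al. [4], and the lower bound adapts Kiefer's argument for integrating monotone functions [14].

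## 2. Preliminaries

The letter $C$ denotes positive absolute constants that may change from line to line, and $\asymp$ denotes comparability up to such constants. We write $|\cdot|$ for Euclidean norms and $|s|_{\mathbf T}$ for the distance from $s\in\mathbf R$ to the integers.

**Lemma 2.1** ([3]). *Let $A$ be maximal monotone.*

(i) *The values of $A$ are closed and $J_\lambda$ is nonexpansive. For $x\in\operatorname{dom}A$, $\|x-J_\lambda x\|\le\lambda|Ax|$. For $x\in\overline{\operatorname{dom}A}$, $J_\lambda x\to x$ as $\lambda\downarrow0$.*

(ii) *For $x\in\operatorname{dom}A$, problem (1.1) has a unique Lipschitz solution, with Lipschitz constant at most $|Ax|$. The maps $S(t)$ extend to nonexpansive maps of $\overline{\operatorname{dom}A}$.*

(iii) *If $B:H\to H$ is monotone and Lipschitz, then $A+B$ is maximal monotone.*

**Lemma 2.2** (Cauchy). *Whenever the denominators are nonzero,*
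$$\det\Big(\frac1{X_j+Y_k}\Big)_{j,k}=\frac{\prod_{j<k}(X_k-X_j)(Y_k-Y_j)}{\prod_{j,k}(X_j+Y_k)}.$$

We next choose the complex zeros. Put $\eta=1/100$ and $r=\eta/2$. On $[-\pi/2,\pi/2]$ define

$$\psi(\vartheta)=c\Big(\cos\vartheta+\frac1{10}\sum_{l=3,5,\dots}\eta^{l-3}\cos l\vartheta\Big),$$

where $c$ is chosen so that $\int\psi=1$. Since $|\cos l\vartheta|\le l\cos\vartheta$ for odd $l$, we have $\frac c2\cos\vartheta\le\psi(\vartheta)\le\frac{3c}2\cos\vartheta$ and $\frac13\le c\le1$. Let $\vartheta(s)$, $0\le s\le1$, be the inverse of the distribution function of $\psi$. Then, for $0<s<1$,

$$\cos\vartheta(s)\asymp|s|_{\mathbf T}^{1/2},\qquad|\vartheta'(s)|\le C|s|_{\mathbf T}^{-1/2},\qquad|\vartheta''(s)|\le C|s|_{\mathbf T}^{-3/2}. \tag{2.1}$$

For $k\ge1$, let $s_k$ be the fractional part of $k\sqrt2$, and set

$$\vartheta_k=\vartheta(s_k),\qquad\delta_k=\cos\vartheta_k,\qquad\zeta_k=\eta e^{i\vartheta_k},\qquad B_k(z)=\frac{z-\zeta_k}{z+\bar\zeta_k}.$$

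The points $\zeta_k$ are distinct and have positive real parts. Finally, put

$$\ell_k=-\log|B_k(1)|^2,\qquad\gamma_{jk}=-\log|B_j(\zeta_k)|^2\ \ (j\ne k),\qquad D=\frac{\pi c}{20\eta^3},\qquad\tau_0=2-20\eta^2.$$

Then $\gamma_{jk}=\gamma_{kj}>0$. Also $\ell_k\ge\eta\delta_k$, so that $D\ell_k\ge500\,\delta_k$.

**Lemma 2.3.** *For $|z|\le r$, integers $n\ge0$, $k\ge1$, and real $R\ge1$, the following hold:*

(i) $\big|\log|B_k(z)|\big|\le C\delta_k$;

(ii) $\big|w(z)^n\prod_{j\le n/D}B_j(z)\big|\le Ce^{n\tau_0\operatorname{Re}z}$;

(iii) $\sum_{j:\,0<|j-k|\le R}\gamma_{jk}\le96\,\delta_kR$;

(iv) *if $\delta_j\le\delta_k/2$, then $\gamma_{jk}\le8\delta_j/\delta_k$.*

*Proof.* For integers $m\ge1$ and $l$ we have $|2m^2-l^2|\ge1$, whence $|m\sqrt2|_{\mathbf T}\ge1/(4m)$. The points $m\sqrt2$, $0\le m\le M$, are therefore $1/(4M)$-separated modulo one. So the $j$th smallest of the numbers $|m\sqrt2|_{\mathbf T}$, $1\le m\le M$, is at least $j/(8M)$, and

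$$\sum_{m=1}^M|m\sqrt2|_{\mathbf T}^{-1/2}\le6M,\qquad\sum_{m=1}^M|m\sqrt2|_{\mathbf T}^{-1}\le8M(1+\log M). \tag{2.2}$$

We have $\log|B_k(z)|=\phi(\vartheta_k)$, where

$$\phi(\vartheta)=-\operatorname{Re}\sum_{l\ge1}\frac{(z/\eta)^l}{l}\big(e^{-il\vartheta}-(-1)^le^{il\vartheta}\big).$$

The function $\phi$ vanishes at $\pm\pi/2$, and its first two derivatives are bounded by $C$. This proves (i).

The function $F(s)=\phi(\vartheta(s))$ has a continuous extension of period one. In the integral $\widehat F(0)=\int\phi\psi$, the terms with even $l$ vanish because $\psi$ is even. The functions $\cos l\vartheta$ with odd $l$ are orthogonal, with squared norm $\pi/2$, and $\log w(z)=2\sum_{l\text{ odd}}z^l/l$. Hence

$$\widehat F(0)=-\pi c\operatorname{Re}\Big(\frac z\eta+\frac1{10\eta^3}\sum_{l=3,5,\dots}\frac{z^l}l\Big)=-D\big(\log|w(z)|-\tau_0\operatorname{Re}z\big).$$

By (2.1), $|F'(s)|\le C|s|_{\mathbf T}^{-1/2}$ and $|F''(s)|\le C|s|_{\mathbf T}^{-3/2}$. Integrating by parts once on $[0,1]$, and once more on the set $|s|_{\mathbf T}\ge1/(4|m|)$, gives $|\widehat F(m)|\le C|m|^{-3/2}$ for $m\ne0$. Summing geometric series and applying (2.2) on dyadic ranges, we obtain, for every $M\ge0$,

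$$\Big|\sum_{j=1}^MF(j\sqrt2)-M\widehat F(0)\Big|\le\sum_{m\ne0}\frac{|\widehat F(m)|}{2|m\sqrt2|_{\mathbf T}}\le C.$$

Taking $M=\lfloor n/D\rfloor$ proves (ii), since $|\widehat F(0)|\le C$.

The inequality $|\zeta_j+\bar\zeta_k|\le|\zeta_j-\zeta_k|+2\eta\delta_k$ gives

$$\gamma_{jk}\le2\log\Big(1+\frac{2\delta_k}{|e^{i\vartheta_j}-e^{i\vartheta_k}|}\Big). \tag{2.3}$$

Put $\Delta=|\vartheta_j-\vartheta_k|$ and $y=\delta_k/\Delta$. The upper bound on $\psi$ yields $|s_j-s_k|\le\frac32\Delta(\delta_k+\Delta)$. Using $\log(1+\pi y)\le\pi\log(1+y)\le\pi y/\sqrt{1+y}$, we get

$$\gamma_{jk}\le2\log(1+\pi y)\le\frac{2\pi\delta_k}{\sqrt{\Delta(\delta_k+\Delta)}}\le8\delta_k\,|(j-k)\sqrt2|_{\mathbf T}^{-1/2}.$$

Now (iii) follows from (2.2). For (iv), interchange $j$ and $k$ in (2.3) and use $|e^{i\vartheta_j}-e^{i\vartheta_k}|\ge\delta_k-\delta_j\ge\delta_k/2$. □

Fix an integer $K\ge1$. For $U\subset\{1,\dots,K\}$, let $B_U=\prod_{k\in U}B_k$. An *inversion* of $U$ is a pair $j<k$ with $j\notin U$ and $k\in U$. Define probability distributions $\mu_n$ on these subsets by

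$$\mu_n(U)\ \propto\ \exp\Big(\sum_{k\in U}(n-kD)\ell_k+\sum_{(j,k)\text{ inversion of }U}\gamma_{jk}\Big), \tag{2.4}$$

and define vector-valued rational functions by

$$h_n(z)=\Big(\sqrt{\mu_n(U)}\,w(z)^nB_U(z)\Big)_U\in\mathbf C^{2^K}.$$

Note that $|h_n(0)|=1$. None of the constants below depends on $K$.

**Lemma 2.4.** *For $0\le n\le K$ and $|z|\le r$, we have $|h_n(z)|\le Ce^{n\tau_0\operatorname{Re}z}$.*

*Proof.* Put $U_0=\{k:1\le k\le n/D\}$ and $d_k=1+|k-n/D|$. Call $k$ *exceptional* if $\delta_k\le d_k^{-1/2}$.

Consider the exceptional indices with $2^i\le d_k<2^{i+1}$. By (2.1), they satisfy $|k\sqrt2|_{\mathbf T}\le C2^{-i}$. They differ by less than $2^{i+2}$, so the corresponding points $k\sqrt2$ are $2^{-i-4}$-separated modulo one. There are therefore at most $C$ of them, and

$$\sum_{j\text{ exceptional},\ d_j\ge R}\delta_j\le CR^{-1/2}\qquad(R\ge1). \tag{2.5}$$

Given $U$, let $E$ be the set of nonexceptional indices in the symmetric difference $U\triangle U_0$, and put $U'=U\triangle E$. The map $U\mapsto(U',E)$ is injective. Inversions disjoint from $E$ are common to $U$ and $U'$, and all $\gamma_{jk}$ are positive. Thus

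$$\log\frac{\mu_n(U)}{\mu_n(U')}\le-\sum_{k\in E}D\ell_k(d_k-1)+\sum_{\text{inversions of }U\text{ meeting }E}\gamma_{jk}. \tag{2.6}$$

In any inversion of $U$, the member farther from $n/D$ belongs to $U\triangle U_0$. Indeed, if both members exceed $n/D$, the larger lies in $U\setminus U_0$. If neither does, the smaller lies in $U_0\setminus U$. Otherwise both lie in $U\triangle U_0$. So the farther member either lies in $E$ or is exceptional.

It follows that every inversion in (2.6) is an unordered pair $\{j,k\}$ with $k\in E$ in which either $d_j\le4d_k$, or $j$ is exceptional and $d_j>4d_k$. Fix $k\in E$. Pairs of the first kind have $|j-k|\le5d_k$, so they contribute at most $480\,\delta_kd_k$ by Lemma 2.3 (iii). Pairs of the second kind have $\delta_j\le\frac12d_k^{-1/2}\le\delta_k/2$. By Lemma 2.3 (iv) and (2.5), they contribute at most $C\delta_k^{-1}d_k^{-1/2}\le C$. Since $D\ell_k\ge500\,\delta_k$ and $\delta_kd_k\ge\sqrt{d_k}$, we obtain

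$$\mu_n(U)\le\mu_n(U')\prod_{k\in E}e^{C-\sqrt{d_k}}.$$

On the other hand, Lemma 2.3 (i) and (2.5) give $|B_U(z)|^2\le e^{C+C\#E}|B_{U_0}(z)|^2$. Summing over $U'$ and $E$ yields

$$\sum_U\mu_n(U)|B_U(z)|^2\le C|B_{U_0}(z)|^2\prod_{k\ge1}\big(1+e^{C-\sqrt{d_k}}\big)\le C|B_{U_0}(z)|^2.$$

Lemma 2.3 (ii) completes the proof. □

**Lemma 2.5.** *For each $n\ge0$ there are a unit vector $q_n$ and a unitary matrix $V_n$, independent of $z$, such that*
$$h_{n+1}(z)=V_n\big(I+(w(z)-1)q_nq_n^*\big)h_n(z).$$

*Proof.* Set $\Lambda_n(z,y)=\sum_U\mu_n(U)B_U(z)\overline{B_U(y)}$. By (2.4) and the definition of $\ell_k$,

$$\mu_n(U)=\frac{\mu_{n+1}(U)|B_U(1)|^2}{\Lambda_{n+1}(1,1)}. \tag{2.7}$$

Let $\Gamma=\big(1/(\zeta_j+\bar\zeta_k)\big)_{j,k\le K}$. By Lemma 2.2, its principal minor indexed by $U$ is

$$\det\Gamma_U=\prod_{k\in U}\frac1{2\operatorname{Re}\zeta_k}\prod_{j<k,\ j,k\in U}e^{-\gamma_{jk}}.$$

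Hence $\mu_{n+1}(U)$ is proportional to $\det\Gamma_U\prod_{k\in U}c_k$, where

$$c_k=2\operatorname{Re}\zeta_k\,\exp\Big((n+1-kD)\ell_k+\sum_{j<k}\gamma_{jk}\Big).$$

Take points $z_1,\dots,z_m,y_1,\dots,y_m$ with positive real parts. Border the positive definite matrix $\Gamma+\operatorname{diag}(1/c_k)$ by the Cauchy rows belonging to the $z_a$ and the Cauchy columns belonging to the $\bar y_b$. The Schur complement has the form $(\Sigma(z_a,y_b))_{a,b}$ for a kernel $\Sigma$ that does not depend on $m$. Expand both the bordered and the original determinant in the diagonal terms $1/c_k$, apply Lemma 2.2, and divide. This gives

$$\det\big(\Sigma(z_a,y_b)\big)=\det\Big(\frac1{z_a+\bar y_b}\Big)\sum_U\mu_{n+1}(U)\prod_{a=1}^mB_U(z_a)\overline{B_U(y_a)}.$$

For $m=1$, it says that $\Sigma(z,y)=\Lambda_{n+1}(z,y)/(z+\bar y)$. For $m=2$, with the points $(1,z)$ and $(1,y)$, it gives, by (2.7),

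$$\frac{\Lambda_{n+1}(z,y)}{2(z+\bar y)}-\frac{\varphi(z)\overline{\varphi(y)}}{(1+z)(1+\bar y)}=\frac{(1-z)(1-\bar y)\Lambda_n(z,y)}{2(z+\bar y)(1+z)(1+\bar y)},$$

where $\varphi(z)=\Lambda_{n+1}(z,1)/\sqrt{\Lambda_{n+1}(1,1)}$. With $W=w(z)\overline{w(y)}$, this becomes the identity of rational functions

$$W\Lambda_{n+1}(z,y)=\Lambda_n(z,y)+(W-1)\varphi(z)\overline{\varphi(y)}.$$

Let $q_n$ be the unit vector with entries $\sqrt{\mu_{n+1}(U)}\,B_U(1)/|B_U(1)|$. By (2.7), $q_n^*h_n=w^n\varphi$. Put $\tilde h=(I+(w-1)q_nq_n^*)h_n$. Multiplying the last identity by $W^n$ shows that

$$h_{n+1}(y)^*h_{n+1}(z)=\tilde h(y)^*\tilde h(z).$$

Thus $\tilde h(z)\mapsto h_{n+1}(z)$ extends to a linear isometry between the spans of these vectors, and then to a unitary matrix. □

**Lemma 2.6.** *There are absolute constants $\tau>0$, $\sigma\in(0,1]$ and $M\ge1$ with the following property. For every $N$ there are a dimension $d$, unit vectors $e,p_0,\dots,p_{N-1}\in\mathbf R^d$, and $\mathbf C^d$-valued functions $g_0,\dots,g_N$, holomorphic near $|z|\le r$ and with real Taylor coefficients, such that*

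$$g_{n+1}=\big(I+(w-1)p_np_n^{\mathsf T}\big)g_n,\qquad\sigma_n:=p_n^{\mathsf T}e\ge\sigma\qquad(n<N), \tag{2.8}$$

$$g_n(0)=e,\qquad|g_n(z)|\le M\exp(n\tau\operatorname{Re}z)\qquad(n\le N,\ |z|\le r). \tag{2.9}$$

*Proof.* Apply $(V_{n-1}\cdots V_0)^{-1}$ to $h_n$ and $q_n$. This preserves Lemma 2.4 and allows us to assume $V_n=I$. Then $h_n(0)=h_0(0)$ for all $n$, and differentiating the recursion at zero gives

$$h_0(0)^*\big(h_{n+1}'(0)-h_n'(0)\big)=2|q_n^*h_0(0)|^2.$$

Cauchy's estimate for $e^{-n\tau_0z}h_n(z)$ gives $|h_n'(0)-n\tau_0h_0(0)|\le C$. Since $\tau_0>1$, there is an absolute integer $m$ such that

$$2\sum_{l=n}^{n+m-1}|q_l^*h_0(0)|^2\ge m\tau_0-C\ge m\qquad(n+m\le K). \tag{2.10}$$

Take $K=N+m$. Form the vector function $m^{-1/2}(h_n,\dots,h_{n+m-1})$, and replace each Taylor coefficient by the real vector consisting of its real and imaginary parts. Call the resulting function $G_n$. Its squared norm at $z$ is the mean of the squared norms of the original function at $z$ and $\bar z$. Hence $|G_n(z)|\le Ce^{n\tau_0\operatorname{Re}z}$.

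Since $w$ has real Taylor coefficients, $G_{n+1}=(I+(w-1)P_n)G_n$, where $P_n$ is a real orthogonal projection of rank $2m$. The unit vector $e=G_n(0)$ does not depend on $n$, and (2.10) says that $|P_ne|^2\ge1/2$.

Choose an orthonormal basis $p_{2mn},\dots,p_{2mn+2m-1}$ of the range of $P_n$ in which all coordinates of $P_ne$ equal $|P_ne|/\sqrt{2m}$. These coordinates are at least $\sigma:=1/(2\sqrt m)$. The matrix $I+(w-1)P_n$ is the product of the corresponding $2m$ factors in (2.8). Starting from $g_0=G_0$, we thus have $g_{2mn}=G_n$, and each intermediate function has norm at most $\max(1,|w|)|G_n|$. This proves (2.9) with $\tau=\tau_0/(2m)$. □

**Lemma 2.7.** *There is a probability density $\rho(t)\asymp(1+|t|)^{-4}$ on $\mathbf R$ with the following property. To each scalar or vector function $F$, holomorphic near $|z|\le r$ and with real Taylor coefficients, one can assign a smooth real kernel $\kappa_F$, linearly and componentwise, so that $\int\kappa_F=F(0)$, $\kappa_{zF}=-\kappa_F'$, and*

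$$|\kappa_F(t)-F(0)\rho(t-s)|\le\frac\sigma{2M}\,\rho(t-s)\sup_{|z|\le r}|e^{-sz}F(z)|\qquad\forall s,t\in\mathbf R. \tag{2.11}$$

*Proof.* We use the convention $\widehat\rho(\omega)=\int\rho(t)e^{i\omega t}dt$. Let $\rho_1$ be the probability density proportional to

$$\frac{\sin^4(t/4)}{t^4}+\frac{\sin^4((t-1)/4)}{(t-1)^4}.$$

Then $\rho_1(t)\asymp(1+|t|)^{-4}$, and $\widehat\rho_1$ is supported in $[-1,1]$. Choose $\chi$ such that $\widehat\chi$ is smooth, is supported in $[-2,2]$, and equals one on $[-1,1]$. Four integrations by parts give $|\chi^{(l)}(t)|\le C3^l(1+|t|)^{-4}$ for all $l\ge0$. Since $\rho_1^{(l)}=\rho_1*\chi^{(l)}$, it follows that $|\rho_1^{(l)}|\le C3^l\rho_1$.

For $0<\Omega<r/3$, put $\rho(t)=\Omega\rho_1(\Omega t)$ and define $\widehat{\kappa_F}(\omega)=F(i\omega)\widehat\rho(\omega)$. If $e^{-sz}F(z)=\sum_lF_lz^l$, then

$$\kappa_F(t)=\sum_{l\ge0}(-1)^lF_l\,\rho^{(l)}(t-s).$$

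By Cauchy's estimates, (2.11) holds with $C\sum_{l\ge1}(3\Omega/r)^l$ in place of $\sigma/(2M)$. A sufficiently small absolute $\Omega$ proves (2.11). The other assertions follow from the definition of $\widehat{\kappa_F}$. □

## 3. Main results

We allow the operator to depend on time, under the following conditions.

(H1) Each $A_t$, $t\ge0$, is a maximal monotone operator in $H$.

(H2) The function $u:[0,\infty)\to H$ is $L$-Lipschitz and $u(0)=x$.

(H3) There is a nondecreasing function $\nu:[0,\infty)\to[0,L]$ such that, for almost every $t$,
$$\operatorname{dist}\big(-u'(t),A_su(t)\big)\le|\nu(t)-\nu(s)|\qquad\forall s\ge0.$$

In particular, $u'(t)+A_tu(t)\ni0$ almost everywhere. For problem (1.1) with $x\in\operatorname{dom}A$, these conditions hold with $L=|Ax|$ and $\nu=0$.

**Algorithm 3.1.** Given real coefficients $(a_{nj})_{0\le j<n}$ and $(b_n)_{n\ge0}$ and a parameter $\lambda>0$, put $t_n=n\tau\lambda$, where $\tau$ is the constant of Lemma 2.6. Starting from $x_0=x$, compute

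$$\begin{cases}v_n=x-\sum_{j<n}a_{nj}(v_j-y_j),\\ y_n=(I+\lambda A_{t_n})^{-1}v_n,\\ x_{n+1}=x_n-b_n(v_n-y_n)\qquad\forall n\ge0.\end{cases} \tag{3.1}$$

For a constant operator, the choice $a_{nj}=b_n=2$ produces the iterates (1.2). Our main result is that a different choice prevents any accumulation of error.

**Theorem 3.2.** *There are an absolute constant $C$ and bounded real coefficients $(a_{nj})$, $(b_n)$, independent of $H$, $(A_t)$, $u$ and $\lambda$, such that under (H1)–(H3) Algorithm 3.1 satisfies*

$$\sup_{n\ge0}\|x_n-u(t_n)\|\le C\lambda L. \tag{3.2}$$

*Moreover, under (H1), each map $x\mapsto x_n$ is nonexpansive on $H$.*

*Proof.* Replacing $u(t)$, $A_t$, $\nu(t)$, $L$ by $u(\lambda t)$, $\lambda A_{\lambda t}$, $\lambda\nu(\lambda t)$, $\lambda L$, we may assume $\lambda=1$. We first treat $N$ steps, with constants independent of $N$. Take the vectors of Lemma 2.6 and set

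$$a_{nj}=\frac{2\sigma_j}{\sigma_n}\,p_n^{\mathsf T}p_j,\qquad b_n=2\sigma_n^2. \tag{3.3}$$

For $p\in\mathbf R^d$, $v\in H$ and $X\in H^d$, write $p\otimes v=(p^1v,\dots,p^dv)$ and $p^{\mathsf T}X=\sum_ip^iX^i$. Put $k_n=v_n-y_n\in A_{t_n}y_n$ and define

$$X_0=e\otimes x,\qquad X_{n+1}=X_n-2\sigma_np_n\otimes k_n. \tag{3.4}$$

Then (3.1) and (3.3) give $p_n^{\mathsf T}X_n=\sigma_n(y_n+k_n)$ and $e^{\mathsf T}X_n=x_n$.

**Step 1.** We construct a comparison sequence that satisfies the same linear relations exactly. Extend $u$ by $u(t)=x$ for $t<0$. Let

$$F_n(z)=\frac{p_n^{\mathsf T}g_n(z)}{\sigma_n(1-z)},\qquad\kappa_n=\kappa_{F_n}.$$

We have $F_n(0)=1$ and $|e^{-t_nz}F_n(z)|\le2M/\sigma$ for $|z|\le r$. By Lemma 2.7 and (2.9),

$$0\le\kappa_n(t)\le2\rho(t-t_n),\qquad\int\kappa_n=1,\qquad|\kappa_{g_n}(t)|\le2\rho(t-t_n).$$

Define

$$X_n^*=\int\kappa_{g_n}(t)\otimes u(t)\,dt,\qquad y_n^*=\int\kappa_nu\,dt,\qquad k_n^*=-\int\kappa_nu'\,dt.$$

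Since $\int\kappa_{g_n}=e$ and $u$ is $L$-Lipschitz,

$$\|X_n^*-e\otimes u(t_n)\|\le CL,\qquad\|y_n^*-u(t_n)\|\le CL. \tag{3.5}$$

By definition, $p_n^{\mathsf T}g_n=\sigma_n(1-z)F_n$, and (2.8) gives $g_{n+1}-g_n=2\sigma_nzF_np_n$. Integration by parts gives $\int\kappa_{zF_n}u=-k_n^*$. Therefore

$$p_n^{\mathsf T}X_n^*=\sigma_n(y_n^*+k_n^*),\qquad X_{n+1}^*=X_n^*-2\sigma_np_n\otimes k_n^*.$$

For $Z_n=X_n-X_n^*$, expanding the square now yields

$$\|Z_{n+1}\|^2=\|Z_n\|^2-4\sigma_n^2\langle k_n-k_n^*,y_n-y_n^*\rangle. \tag{3.6}$$

The same identity holds for the difference of two runs of (3.4) with different initial points. In that case the inner product is nonnegative, so $x\mapsto x_n$ is nonexpansive.

**Step 2.** Let $\Phi(s,t)=-\langle u'(s)-u'(t),u(s)-u(t)\rangle$. We claim that

$$\int_{\mathbf R}|\Phi(t+s,t)|\,dt\le6L^2s^2\qquad\forall s>0. \tag{3.7}$$

Extend $\nu$ by $\nu(t)=-2L$ for $t<0$, so that its total increase is at most $3L$. For almost every $t\in\mathbf R$,

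$$\langle k+u'(t),y-u(t)\rangle\ge-|\nu(t)-\nu(s)|\,\|y-u(t)\|\qquad\forall s\ge0,\ k\in A_sy. \tag{3.8}$$

For $t>0$, this follows from (H3) and monotonicity. Letting $t\downarrow0$ and using $\|u'\|\le L$ gives $\langle k,y-x\rangle\ge-2L\|y-x\|$, which proves it for $t<0$.

Taking $(y,k)=(u(s),-u'(s))$ in (3.8) shows that $\Phi(s,t)\ge-L|s-t|\,|\nu(s)-\nu(t)|$ for $s,t$ outside a null set with $s>0$. The function $\Phi$ is symmetric and vanishes when both arguments are negative. Hence the negative part of $t\mapsto\Phi(t+s,t)$ has integral at most

$$Ls\int_{\mathbf R}\big(\nu(t+s)-\nu(t)\big)\,dt\le3L^2s^2.$$

On the other hand, for every $R$,

$$\int_{-\infty}^R\Phi(t+s,t)\,dt=-\tfrac12\|u(R+s)-u(R)\|^2\le0.$$

So the positive part also has integral at most $3L^2s^2$, which proves (3.7).

**Step 3.** We claim that there are $\beta_n,\varepsilon_n\ge0$ such that

$$-\langle k_n-k_n^*,y_n-y_n^*\rangle\le\beta_n+\varepsilon_n\|y_n-y_n^*\|,\qquad\sum_n\beta_n\le CL^2,\qquad\sum_n\varepsilon_n\le CL. \tag{3.9}$$

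Since $\kappa_n$ is a probability density,

$$\int\langle k_n+u'(t),y_n-u(t)\rangle\kappa_n(t)\,dt=\langle k_n-k_n^*,y_n-y_n^*\rangle+\frac12\iint\Phi(s,t)\kappa_n(s)\kappa_n(t)\,ds\,dt.$$

Apply (3.8) with $s=t_n$ to the left side. This gives the first inequality in (3.9), with

$$\varepsilon_n=\int|\nu(t)-\nu(t_n)|\,\kappa_n(t)\,dt,$$

$$\beta_n=\frac12\iint|\Phi(s,t)|\kappa_n(s)\kappa_n(t)\,ds\,dt+\int|\nu(t)-\nu(t_n)|\,\|y_n^*-u(t)\|\,\kappa_n(t)\,dt.$$

As $\nu$ is monotone and $t_n=n\tau$, we have $\sum_n|\nu(t_n+s)-\nu(t_n)|\le3L(1+|s|/\tau)$. Also $\|y_n^*-u(t_n+s)\|\le CL(1+|s|)$ by (3.5). Since $\rho$ has a finite second moment, $\sum_n\varepsilon_n\le CL$, and the second terms of the $\beta_n$ sum to at most $CL^2$.

For each $n$, one of $|s-t_n|$ and $|t-t_n|$ is at least $|s-t|/2$. Hence $\sum_n\kappa_n(s)\kappa_n(t)\le C(1+|s-t|)^{-4}$. By (3.7), the first terms of the $\beta_n$ sum to at most

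$$CL^2\int_0^\infty\frac{s^2}{(1+s)^4}\,ds\le CL^2.$$

**Step 4.** We claim that $\|x_n-u(t_n)\|\le CL$ for $n\le N$. Put $\mathcal E=\max_{n\le N}\|Z_n\|$. Since $(y_n-y_n^*)+(k_n-k_n^*)=p_n^{\mathsf T}Z_n/\sigma_n$, (3.9) implies

$$\|y_n-y_n^*\|^2\le(\mathcal E/\sigma+\varepsilon_n)\|y_n-y_n^*\|+\beta_n.$$

Thus $\|y_n-y_n^*\|\le\mathcal E/\sigma+\varepsilon_n+\sqrt{\beta_n}\le C(\mathcal E+L)$. By (3.5), $\|Z_0\|\le CL$. Summing (3.6) and using (3.9), we obtain

$$\mathcal E^2\le CL^2+CL(\mathcal E+L),$$

so $\mathcal E\le CL$. The claim follows from (3.5) and $x_n=e^{\mathsf T}X_n$.

**Step 5.** We remove the dependence of the coefficients on $N$. By (3.3), $|a_{nj}|\le2/\sigma$ and $2\sigma^2\le b_n\le2$. A diagonal argument gives a sequence $N\to\infty$ along which every coefficient converges. This selection involves neither $H$ nor the operators. Each $x_n$ depends continuously on finitely many coefficients, because resolvents are continuous. Hence the bound of Step 4 and the nonexpansiveness proved in Step 1 hold, for every $n$, with the limiting coefficients. □

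From now on we use the coefficients of Theorem 3.2. For a constant operator, (3.2) is the estimate (1.4) with $h=\tau\lambda$. It extends to all initial points of the semigroup.

**Theorem 3.3.** *Let $A_t=A$ be maximal monotone and let $x\in\overline{\operatorname{dom}A}$. Then*

$$\sup_{t\ge0}\big\|x_{\lfloor t/(\tau\lambda)\rfloor}-S(t)x\big\|\le C\|x-J_\lambda x\|. \tag{3.10}$$

*In particular, the approximations converge to the trajectory uniformly on $[0,\infty)$ as $\lambda\downarrow0$. If $x\in\operatorname{dom}A$, $t>0$ and $\lambda=t/(\tau N)$, then $N$ resolvent evaluations give*

$$\|x_N-S(t)x\|\le\frac{Ct\,|Ax|}{N}. \tag{3.11}$$

*Proof.* Put $x'=J_\lambda x$. Then $(x-x')/\lambda\in Ax'$, so $\lambda|Ax'|\le\|x-x'\|$. Apply Theorem 3.2 to $u(t)=S(t)x'$. Both $S(t)$ and $x\mapsto x_n$ are nonexpansive, so for $t_n\le t<t_{n+1}$,

$$\|x_n-S(t)x\|\le2\|x-x'\|+(C+\tau)\lambda|Ax'|.$$

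This proves (3.10). The other assertions follow from Lemma 2.1 (i). □

The order in (3.11) cannot be improved, even on the real line.

**Theorem 3.4.** *Let $L,t>0$. Consider a deterministic method that approximates $S(t)0$ from at most $N$ evaluations $J_\lambda v$, where $\lambda$ and $v$ may be chosen adaptively. There is a maximal monotone operator $A$ in $\mathbf R$ with $|A0|\le L$ for which its error is at least $Lt/(30(N+1))$.*

*Proof.* By scaling, assume $t=1$ and $L=2$. Run the method on the operator $y\mapsto y-2$. Let $0=\xi_0<\dots<\xi_m=1$ consist of $0$, $1$ and the returned resolvent values lying between them. Then $m\le N+1$.

Define $A^-$ and $A^+$ to equal $y-2$ outside $(0,1)$. On $(\xi_{j-1},\xi_j)$, let them equal $\xi_{j-1}-2$ and $\xi_j-2$, respectively, and fill in all jumps. Both operators are maximal monotone and satisfy $|A^\pm0|\le2$. Both graphs contain $(y,y-2)$ for every returned value $y$. The method therefore receives the same answers, and produces the same output, for both.

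The two trajectories from $0$ reach $1$ at times $t^-,t^+\in[1/2,1]$, and

$$t^+-t^-=\sum_{j=1}^m\frac{(\xi_j-\xi_{j-1})^2}{(2-\xi_j)(2-\xi_{j-1})}\ge\frac1{4(N+1)}.$$

Their values at time $1$ are $2-\exp(t^\pm-1)$. These differ by at least $e^{-1/2}/(4(N+1))$, so one of the two errors is at least $1/(15(N+1))$. □

We return finally to the viscosity setting.

**Corollary 3.5.** *Let $A$ be maximal monotone, $f:H\to H$ nonexpansive, and $\alpha:[0,\infty)\to[0,\infty)$ nonincreasing. Let $u$ be a bounded Lipschitz solution of*
$$u'+Au\ni\alpha(t)\big(f(u)-u\big),\qquad u(0)=x,$$
*and put $R=\sup_t\|f(u(t))-u(t)\|$. Then Algorithm 3.1 with $A_t=A+\alpha(t)(I-f)$ satisfies*
$$\sup_{n\ge0}\|x_n-u(t_n)\|\le C\lambda\max\{\operatorname{Lip}u,\ \alpha(0)R\}.$$

*Proof.* Lemma 2.1 (iii) gives (H1), and (H3) holds with $\nu(t)=R(\alpha(0)-\alpha(t))$. Apply Theorem 3.2. □

For example, one may take $A=N_Q+I-TP_Q$, where $P_Q$ is the metric projection and $T:Q\to Q$ is nonexpansive. This includes compositions of the mappings $W_n$ and $G$ of [6]. The asymptotically nonexpansive constraint of [6] is not covered.

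**Remark 3.6.** No fixed Runge–Kutta method with constant step satisfies (1.4), whatever its order. Let $A$ be multiplication by $-i\omega$ in $\mathbf C\cong\mathbf R^2$, and let $x=1$. A method with stability function $\mathcal R$ produces $x_n=\mathcal R(ih\omega)^n$. Since $\mathcal R$ is rational, $q=\mathcal R(ih\omega)e^{-ih\omega}$ differs from $1$ for all small $\omega>0$. Then

$$\sup_n\|x_n-S(nh)x\|=\sup_n|q^n-1|\ge1,$$

because either $q^n$ is unbounded or its Cesàro means tend to zero. However, $h|Ax|=h\omega$ is arbitrarily small.
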